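# Individual Privacy Filters for Gaussian Sums: Simulation and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual privacy filter charges each record only for its own contribution to adaptively chosen queries. Such filters are a leading application of fully adaptive composition, yet it has been unclear how much they can save over the best algorithm that uses no filter. We answer this, up to logarithmic factors, for sum queries with Gaussian noise and no subsampling, as in full-batch private gradient descent.

Any such algorithm on at most $n$ records with individual Gaussian differential privacy budget $\mu\ge1/n$ can be simulated, on the same dataset and in total variation, by a fixed schedule of Gaussian sum queries with budget $\tilde O\big(\mu\sqrt{n\min(\mu,1)}\big)$. The hidden factor is polylogarithmic in $n\mu$, the inverse error, and the smaller of the number of steps and the universe size. A pointer-chasing task shows that this is tight whenever $n\mu$ exceeds a constant. Hence, if a task needs budget $\nu$ under worst-case accounting, an individual filter with budget at least $1/n$ saves at most a factor $\tilde O((n\nu)^{1/3})$, and some tasks attain this. When neither the number of steps nor the universe is bounded, the saving can be exponential.

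## 1 Introduction

Differentially private algorithms (Dwork et al., 2006) are usually assembled from noisy sums. Private gradient descent, for example, releases a sum of clipped gradients plus Gaussian noise at every step. Standard composition fixes the clipping bounds and noise scales in advance, and charges every step for the worst record it could encounter.

Privacy filters (Rogers et al., 2016) let these parameters depend on earlier outputs. Tran et al. (2026) and Regehr et al. (2026) showed that exact accounting survives this freedom only for special families of mechanisms, notably the Gaussian family. Full adaptivity in turn permits *individual* filters (Feldman and Zrnic, 2021; Koskela et al., 2023), in which each record has its own budget and pays for its own gradient norms.

For a given algorithm, individual accounting can report a far smaller privacy cost than worst-case accounting. That comparison leaves open whether a different algorithm could produce the same output just as cheaply with no filter. We therefore ask:

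*How much privacy budget can a filter save over the best algorithm that uses standard composition?*

We settle the exponent for Gaussian sum queries without subsampling.

**Simulating individual filters.** A filter that charges worst-case sensitivities saves nothing in this setting, by a simple rounding argument. Individual filters are harder to remove, because different records can spend their budgets at different times. Naive accounting of a $T$-step algorithm then loses a factor of up to $\sqrt T$. We give a compiler that loses only $\sqrt{n\min(\mu,1)}$, up to logarithms, and reproduces the distribution of the entire transcript. The bound does not depend on the dimension of the queries.

**When individual filters help.** Suppose that $k$ groups of records must be consulted in order, each answer determining the next question. An individual filter charges each group once. We prove that every algorithm with worst-case accounting pays an extra factor $\Omega(\sqrt k)$, whichever sum queries it uses. The largest feasible $k$ matches the compiler.

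**Contributions.** For Gaussian sum queries without subsampling:

1. We compile any algorithm with individual budget $\mu\ge1/n$ into a fixed schedule with budget $\tilde O(\mu\sqrt{n\min(\mu,1)})$. This gives the cube-root law. (Theorem 3.1, Corollary 3.2)
2. We prove a lower bound that matches up to logarithms whenever $n\mu$ is large. It also separates the sample complexities, $\tilde O(k)$ against $\Omega(k^{3/2})$, at constant budget. (Theorem 4.1, Corollary 4.2)
3. We show that the logarithmic dependence on the number of steps or the universe size cannot be removed altogether. (Theorem 4.3)

**Related work.** Per-record budgets go back to Ebadi et al. (2015). Work on Gaussian filters (Smith and Thakurta, 2022; Koskela et al., 2023; Tran et al., 2026) establishes their validity, and we know of no earlier tight comparison with the best unfiltered algorithm. Asi et al. (2026) prove lower bounds for selection from Gaussian sums under composition-based accounting.

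The closest results concern local privacy. Joseph et al. (2019) separate fully from sequentially interactive protocols by pointer jumping, also with exponent $3/2$. Our Theorem 4.1 adapts their problem and their device of revealing extra information to keep the inputs independent. Their simulation pays a factor linear in the ratio of composed to actual privacy cost, whereas ours is polylogarithmic in the analogous ratio. Theorem 4.3 follows Joseph et al. (2020) in using a communication lower bound of Ganor et al. (2016).

Rejection sampling over stretches of low information comes from protocol compression (Barak et al., 2013), and checking a cheap draft in one batch resembles speculative decoding (Leviathan et al., 2023). Our acceptance test is related to the penalty method of Ceperley and Dewing (1999). The new ingredients are a hierarchy of per-record caps and a way to stop and verify drafts using only noisy sums.

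## 2 Background

**Differential Privacy.** A mechanism is $\mu$-GDP (Dong et al., 2022) if, for any two datasets that differ by adding or removing one record, its outputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

**Definition 2.1.** A *run* on a universe $\mathcal X$ has a finite horizon $T$. At step $t$ it uses $y_{1:t-1}$ to choose, measurably, a query $g_t:\mathcal X\to\mathbb R^p$ and a clipping bound $\gamma_t\ge\sup_x\|g_t(x)\|$. On a dataset $S$ it receives
$$y_t=\sum_{x\in S}g_t(x)+w_t,\qquad w_t\sim\mathcal N(0,I).$$
Its output is a function of the transcript $y_{1:T}$.

Noise scales are absorbed into $g_t$, and halting means asking zero queries. A run may use coins that are independent of the data. When a run is given to us, we condition on its coins.

**Fully Adaptive Composition.** We compare three ways to account for a run.

**Definition 2.2.** A run has

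- *individual budget* $\mu$ if $\sum_t\|g_t(x)\|^2\le\mu^2$ for every $x$ and every transcript;
- *worst-case budget* $\nu$ if $\sum_t\gamma_t^2\le\nu^2$ for every transcript;
- a *fixed schedule* with budget $\nu$ if $\gamma_t=\nu/\sqrt T$ for all $t$.

In each case the run is GDP with the stated budget (Dong et al., 2022; Koskela et al., 2023). The first two cases correspond to Algorithms 3 and 2 of Tran et al. (2026) at sampling rate one. With suitable clipping bounds, a run with individual budget $\mu$ has worst-case budget
$$\nu=\mu\sqrt{\min(T,|\mathcal X|)}.\tag{1}$$

**Splitting a Query.** Let $\alpha_l\ge0$ sum to one, and let $y^{(l)}$ answer the query $\sqrt{\alpha_l}\,g$. Then $\sum_l\sqrt{\alpha_l}\,y^{(l)}$ is distributed as an answer to $g$. Splitting changes neither the individual nor the worst-case budget.

Given worst-case budget $\nu$ and $\zeta>0$, put $u=\zeta\nu^2/T$ and split step $t$ into $\lceil\gamma_t^2/u\rceil$ equal pieces. There are at most $\nu^2/u+T$ pieces, so a fixed schedule with budget $\nu\sqrt{1+\zeta}$ simulates the run exactly. Any saving from full adaptivity must therefore come from individual charges.

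## 3 Simulating Individual Filters

**Simulation Theorem.** Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 3.1.** *Let $\mathcal A$ be a run with individual budget $\mu$ and worst-case budget $\nu$, where $1/n\le\mu\le\nu$. Let $\eta\in(0,1)$ and $\ell=\ln(2n\nu/\eta)$. There is a run with a fixed schedule and budget*
$$C\,\mu\sqrt{n\min(\mu,1)}\;\ell^{7/2}$$
*whose output, on every dataset of at most $n$ records, is within total variation distance $\eta$ of the transcript of $\mathcal A$.*

By (1), we may take $\ell=\ln\big(2n\mu\sqrt{\min(T,|\mathcal X|)}/\eta\big)$. The compiled run is private on datasets of every size.

A *task* specifies the acceptable outputs on some class of datasets of at most $n$ records.

**Corollary 3.2 (Cube-Root Law).** *Suppose that every run solving a task with probability $2/3$ has worst-case budget at least $\nu_*$. If a $T$-step run with individual budget $\mu\ge1/n$ solves it with probability $3/4$, then*
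$$\frac{\nu_*}{\mu}\le C\,(n\nu_*)^{1/3}\ln^{7/3}\!\big(2n\mu\min(T,|\mathcal X|)\big).$$

*Proof.* Put $r=\nu_*/\mu$. Theorem 3.1 with $\eta=1/12$ gives $r\le C\sqrt{n\nu_*/r}\,\ell^{7/2}$. Solve for $r$. ∎

**Normalization.** Fix $S$ with $|S|\le n$. For a function $\varphi$ on $\mathcal X$, write
$$\varphi(D)=\frac1n\sum_{x\in S}\varphi(x).$$
The *mass* of a set is this quantity for its indicator. Here and in Appendix A we multiply all queries and clipping bounds by $n$, so that $y_t=g_t(D)+w_t$.

A *unit query* has clipping bound one. A query with bound $\gamma$ splits into $\lceil\gamma^2\rceil$ unit queries, and $Q$ unit queries form a fixed schedule with budget $\sqrt Q/n$. For a sufficiently large constant $C_0$, set
$$N=n\mu,\qquad\Gamma=(n\nu)^2,\qquad L=\lceil C_0\ln(2\Gamma/\eta)\rceil,\qquad\theta=\frac1{60L}.$$
Let $J$ be the least integer with $4^J>\min(N,n)$. We must use $O(N^24^JL^7)$ unit queries.

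Call a run *admissible* if always $\gamma_t^2\le\theta/2$ and $\sum_t\gamma_t^2\le\Gamma$. After splitting, $\mathcal A$ is admissible. The *energy* of a record and the *consumption* of a run are
$$e_t(x)=\sum_{s\le t}\|g_s(x)\|^2\qquad\text{and}\qquad e_t(D).$$
The total consumption of $\mathcal A$ is at most $N^2$.

To *cap* a run at $K$ is to replace its queries by $\hat g_t(x)=g_t(x)\mathbf 1\{e_{t-1}(x)<K\}$. We say that $x$ is *dropped* at step $t$ if this indicator vanishes. Capping preserves admissibility, as does continuing a run from a given prefix. Energies in a continuation start from zero.

**Windows.** Under a cap $K$, a whole sequence of known queries can be asked as one vector query for $O(K)$ unit queries. The difficulty is that the queries depend on outputs not yet sampled. We therefore draft the outputs under a smaller cap and then correct their distribution.

> **Algorithm 1.** $\operatorname{Window}(j,\mathcal A)$
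>
> Put $K=16^j$ and let $\hat{\mathcal A}$ be $\mathcal A$ capped at $K$. Repeat the following trial, with fresh randomness, until it accepts.
>
> 1. **Draft.** If $j=0$, draw pure noise $y_{1:T}$ and put $s=T$ and $\tilde g_t=0$. Otherwise call $\operatorname{Window}(j-1,\cdot)$ four times, each time on the continuation of $\hat{\mathcal A}$ after the outputs drafted so far. Let $y_{1:s}$ be the concatenated outputs and $\tilde g_t$ the capped queries of those calls. In both cases put $d_t=\hat g_t-\tilde g_t$.
> 2. **Cut.** Choose $\tau\le s$ by the binary search of Appendix A.2.
> 3. **Verify.** Accept or reject $y_{1:\tau}$ by the test of Appendix A.3.
>
> Return the accepted prefix $y_{1:\tau}$.

A *stopping rule* is a function $\tau(y,\omega)\in\{0,\dots,T\}$, with $\omega$ independent auxiliary randomness, such that $\{\tau\le t\}$ is determined by $y_{1:t}$ and $\omega$. It may depend on $S$. The *stopped law* of a run is the law of $(\tau,y_{1:\tau})$.

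**Proposition 3.3.** *For every $j\le J$ and every admissible run $\mathcal A$, there is a stopping rule $\tau$ with the following properties. Parts (a) and (b) hold for all $y$ and $\omega$.*

- *(a) Either $\tau=T$ or $e_\tau(D)\ge\theta4^j/2$.*
- *(b) The records dropped by the cap $16^j$ during steps $1,\dots,\tau$ have mass at most $\sqrt{2\theta}\,4^{-j}$.*
- *(c) The output of $\operatorname{Window}(j,\mathcal A)$ is within total variation distance $CL^416^je^{-L}$ of the stopped law of $\hat{\mathcal A}$.*
- *(d) Put $c_j=C_1L^616^j$ for a suitable constant $C_1$, and $\lambda=1/(400c_J)$. The number $Q_j$ of unit queries used satisfies $\mathbb Ee^{\lambda Q_j}\le e^{76\lambda c_j}$.*

Up to logarithms, a level-$j$ window costs $16^j$ and consumes at least $4^j$. Level $J$ drops no record of $S$, so about $N^2/4^J$ such windows finish the run at total cost $N^24^J$.

The reason for (a) is the Cauchy–Schwarz inequality. A draft omits records of mass only about $4^{-j}$, and so small a group must consume about $4^j$ to change the output distribution noticeably.

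Two further difficulties are handled in Appendix A. Ordinary noisy binary search looks into the future of the draft and would bias the sample, so we raise its threshold at each depth, which makes its result a stopping rule. Also, the acceptance probability depends on the unknown noise in the draft. Asking the drafted queries a second time gives a usable estimate of that noise.

**Remark 3.4.** Poisson sampling coins can be appended to the records, which turns a subsampled algorithm into a run on a larger universe. Theorem 3.1 then applies with the unamplified budget, and the compiled queries use these coins. For sampling rates bounded below by a constant, including the regime $q\approx1$ of Tran et al. (2026), this changes their budget by a constant factor. The theorem does not preserve amplification at small rates.

## 4 When Individual Filters Help

**Pointer Chasing.** Take tables $f_1,\dots,f_k:[W]\to[W]$, and put $z_0=1$ and $z_i=f_i(z_{i-1})$. The dataset contains $m$ copies of the record $(i,f_i)$ for each $i$. The task is to output $z_k$.

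**Theorem 4.1.** *Let $2\le k\le n$ and $m=\lfloor n/k\rfloor$, and suppose that $(m\mu)^2\ge128\ln(4k)$. For $W=\lceil e^{(m\mu)^2/8}\rceil$:*

1. *A $k$-step run with individual budget $\mu$ solves pointer chasing with probability at least $0.99$.*
2. *Every run with worst-case budget at most $\mu\sqrt{k/128}$ succeeds with probability less than $0.4$ on some instance.*

If $n\ge2$ and $n\mu\ge C$, the hypotheses hold for
$$k=\min\Big(n,\Big\lfloor\frac{n\mu}{23\sqrt{\ln(n\mu)}}\Big\rfloor\Big).$$
Thus Theorem 3.1 is tight up to logarithms throughout this range. When also $\mu\le1$, the optimal worst-case budget is $\nu_*=\Theta(\mu\sqrt k)$, and the saving is $\Theta(\sqrt k)=\tilde\Theta((n\nu_*)^{1/3})$. This matches Corollary 3.2.

**Corollary 4.2.** *Let $k$ be large and $W=(4k)^{16}$, and draw records independently and uniformly from $\{(i,f_i):i\le k\}$. To output $z_k$ with probability $2/3$ for all tables, $O(k\ln k)$ samples suffice for a run with individual budget one. A run with worst-case budget one needs more than $k^{3/2}/2$.*

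**Unbounded Horizons.** The run in Theorem 4.1 is short. Extremely long runs can gain much more.

**Theorem 4.3.** *For $n\ge2$ and $n\mu\ge C$, there is a task that a run with individual budget $\mu$ solves with probability $0.99$, while every run solving it with probability $2/3$ has worst-case budget at least $2^{c(n\mu)^2}/n$.*

By Theorem 3.1, both the horizon and the universe size in any such example are at least doubly exponential in $\Omega((n\mu)^2)$. The proofs for this section are in Appendix B.

## 5 Discussion and Conclusions

For Gaussian sums without subsampling, adaptive worst-case parameters save nothing over a fixed schedule. Individual filters can save a cube root of $n\nu_*$, and no more, up to factors polylogarithmic in $n\mu$ and the horizon or universe size. Theorem 3.1 also transfers every lower bound for fixed schedules to individual filters, with a loss that is optimal in general up to those factors.

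Three questions remain open. We do not know the corresponding law when amplification at small sampling rates is credited. Our simulation compares budgets on the same dataset, so it does not show that the exponent in Corollary 4.2 is the largest possible for sample complexity at a fixed budget. Finally, we have not optimized the logarithmic factors, which are too large for the compiler to be practical.

## Appendix A. Proofs for the Simulation Theorem

We prove Proposition 3.3 by induction on $j$, uniformly over admissible runs. A run with horizon zero returns the empty prefix. Write $K=16^j$. For each $x$ and $t$, both $\tilde g_t(x)$ and $d_t(x)$ belong to $\{0,\hat g_t(x)\}$. Hence
$$\sum_t\|\tilde g_t(x)\|^2\le2K,\qquad\sum_t\|d_t(x)\|^2\le2K.\tag{2}$$

### A.1 Probes

Call $Z$ *$v$-sub-Gaussian* if $\mathbb Ee^{uZ}\le e^{u^2v/2}$ for all real $u$. If the $w_t$ are fresh standard Gaussian vectors and the $a_t$ are predictable with $\sum_t\|a_t\|^2\le v$, then $\sum_t\langle a_t,w_t\rangle$ is $v$-sub-Gaussian, by the exponential martingale.

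To *probe* a scalar function $\varphi$, clip it to $[-\Lambda,\Lambda]$ with $\Lambda=\sqrt{8KL}$, and query it with noise variance $\theta$. This takes $\Lambda^2/\theta=480KL^2$ unit queries. An *ideal probe* returns $\varphi(D)+\mathcal N(0,\theta)$, with no clipping.

**Lemma A.1.** *If $\varphi$ is random and $\varphi(x)$ is $4K$-sub-Gaussian for each $x$, a probe and an ideal probe can be coupled to agree except with probability $9\sqrt K e^{-L}$.*

*Proof.* For each $x$,
$$\mathbb E(|\varphi(x)|-\Lambda)_+\le\int_\Lambda^\infty2e^{-u^2/(8K)}du\le\sqrt{8K/L}\,e^{-L}.$$
Since $|S|\le n$, this also bounds the expected difference between the two means. Gaussians of variance $\theta$ whose means differ by $b$ are at total variation distance at most $|b|/\sqrt{2\pi\theta}$. ∎

### A.2 A Binary Search That Is a Stopping Rule

For $0\le i\le2^L$, let $t_i$ be the first $t$ with $\sum_{u\le t}\gamma_u^2\ge i\theta/2$, or $T$ if there is none. These are stopping times with $t_0=0$. Since $2^L>2\Gamma/\theta$, we have $t_{2^L}=T$. Admissibility gives
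$$\sum_{t_{i-1}<u\le t_i}\gamma_u^2\le\theta.\tag{3}$$

For $t\le s$, define
$$b_t(x)=\mathbf 1\{e_t(x)\ge K/2\},\qquad V_t(x)=\big(d_1(x),\dots,d_t(x),\sqrt K\,b_t(x)\big).$$
Then $\|V_t(x)\|^2\le3K$, and
$$a(t):=\|V_t(D)\|^2=\|d_{1:t}(D)\|^2+K\,b_t(D)^2$$
is nondecreasing with $a(0)=0$.

Arrange $1,\dots,2^L-1$ in the balanced binary search tree, with depths $1,\dots,L$. Give index $i$ the threshold
$$\theta_i=\theta\big(1+\operatorname{depth}(i)/L\big)\le2\theta.$$
An index with $t_i\ge s$ *fires* automatically. This includes $2^L$. To test any other index, probe $x\mapsto\langle V_{t_i}(x),\xi\rangle$ for $r=400L^3$ independent standard Gaussian vectors $\xi$. The index fires if the mean of the squared answers is at least $\theta+\theta_i-\theta/(2L)$.

The Cut step starts with the interval $(0,2^L]$. It tests the midpoint, keeps the left half if the midpoint fires, and keeps the right half otherwise. After $L$ tests one index $i^*$ remains, and it sets $\tau=\min(t_{i^*},s)$.

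With ideal probes, the mean of the squared answers is $(a(t_i)+\theta)U_i$, where the $U_i\sim\chi^2_r/r$ are independent of each other and of the draft. The standard chi-square tail bound gives
$$\Pr\big(|U_i-1|>1/(7L)\big)\le2e^{-r/(392L^2)}\le2e^{-L}.\tag{4}$$
The *ideal test* uses $U_i$ clamped to $[1-1/(7L),\,1+1/(7L)]$. We draw such a variable for every index, whether or not the search visits it. For $t_i<s$, the ideal test always satisfies
$$a(t_i)\ge\theta_i\ \Rightarrow\ i\text{ fires},\qquad a(t_i)\le\theta_i-\theta/L\ \Rightarrow\ i\text{ does not fire}.\tag{5}$$

**Lemma A.2.** *With ideal tests, $i^*$ is the least index that fires.*

*Proof.* We maintain that the right endpoint of the interval fires and that no positive index up to the left endpoint does. This is clear when the midpoint $i$ fires. Otherwise $t_i<s$ and $a(t_i)<\theta_i$. Every $i'<i$ in the current interval is deeper than $i$, so
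$$a(t_{i'})\le a(t_i)<\theta_i\le\theta_{i'}-\theta/L.$$
Also $t_{i'}<s$. By (5), $i'$ does not fire. ∎

**The stopping rule.** We now define the rule of Proposition 3.3 on an arbitrary sequence $y$. For $j=0$, put $s=T$. For $j\ge1$, apply the level-$(j-1)$ rules four times in succession to continuations of $\hat{\mathcal A}$, with independent auxiliary randomness. This gives stopping rules $s_1\le\dots\le s_4=s$ and determines $\tilde g_t$ and $d_t$ predictably. Define $\tau$ by the ideal tests, and let $\omega$ collect all auxiliary randomness.

By Lemma A.2, $\tau\le t$ exactly when $s\le t$ or some index with $t_i\le t$ fires. This event depends only on $y_{1:t}$ and $\omega$, so $\tau$ is a stopping rule.

**Proof of (b).** The index $i^*-1$ is zero or does not fire, so $a(t_{i^*-1})\le2\theta$. By (3), a record dropped by time $\tau$ had energy at least $K-\theta\ge K/2$ at time $t_{i^*-1}$. The mass of such records is at most $b_{t_{i^*-1}}(D)\le\sqrt{2\theta/K}$. ∎

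The same bound on $a(t_{i^*-1})$, together with (3), gives
$$\|d_{1:\tau}(D)\|^2\le3\theta.\tag{6}$$

**Proof of (a).** Suppose $\tau<T$. If $\tau=s$, then $j\ge1$ and all four subwindows ended before the horizon. Each consumed at least $\theta4^{j-1}/2$ in $\hat{\mathcal A}$, hence in $\mathcal A$, which proves the claim.

Otherwise $\tau=t_{i^*}<s$, and (5) gives $a(\tau)>\theta$. One of the two terms of $a(\tau)$ is therefore at least $\theta/2$. If $Kb_\tau(D)^2\ge\theta/2$, then
$$e_\tau(D)\ge\tfrac K2\,b_\tau(D)\ge4^j\sqrt{\theta/8}.$$

Now suppose $\|d_{1:\tau}(D)\|^2\ge\theta/2$. For $j=0$, Cauchy–Schwarz gives $e_\tau(D)\ge\theta/2$. For $j\ge1$, the function $d_t$ is supported on records dropped in the subwindow containing $t$. Cauchy–Schwarz and (b) at level $j-1$ give
$$\frac\theta2\le\sum_{t\le\tau}\|d_t(D)\|^2\le\sqrt{2\theta}\,4^{-(j-1)}e_\tau(D),$$
so $e_\tau(D)\ge4^j\sqrt{\theta/128}$. Since $\theta\le1/32$, each of these bounds is at least $\theta4^j/2$. ∎

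### A.3 Verification by Replay

The Verify step proceeds as follows.

1. Ask the concatenated query $\tilde g_{1:\tau}$, obtaining $y'=\tilde g_{1:\tau}(D)+w'$. By (2), this takes $2K$ unit queries.
2. Probe $x\mapsto\langle d_{1:\tau}(x),\,y_{1:\tau}-y'\rangle$, obtaining $A$.
3. Probe $x\mapsto\sqrt2\,\langle d_{1:\tau}(x),\xi\rangle$ for a fresh standard Gaussian $\xi$, obtaining $B$.
4. Accept with probability $\frac12e^A\cos B$, clamped to $[0,1]$.

An *ideal trial* uses the exact stopped laws in its recursive calls, ideal tests, and ideal probes. Let $P$ be the stopped law of $\hat{\mathcal A}$. The *accepted measure* of a trial gives a set of prefixes the probability that the trial accepts a prefix in that set. Write $\|\cdot\|_1$ for the total mass norm of a signed measure.

**Lemma A.3.** *The accepted measure of an ideal trial is within $e^{-L}$ of $P/2$ in $\|\cdot\|_1$. All functions probed in an ideal trial satisfy the hypothesis of Lemma A.1.*

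*Proof.* Extend the draft by $\tilde g_t=\hat g_t$ for $t>s$. Given $\omega$, the queries $\tilde g_t$ define a run. Since Gaussian noise is fresh after every stopping time, the ideal draft and its subwindow boundaries can be generated by drawing $\omega$ and executing this run. Thus the vectors $w_t=y_t-\tilde g_t(D)$ are independent standard Gaussians, and $d_t\mathbf 1\{t\le\tau\}$ is predictable.

Write $\Delta=d_{1:\tau}(D)$ and $w=w_{1:\tau}$. Given $\omega$, the likelihood ratio of $\hat{\mathcal A}$ to the draft run at the stopping time $\tau$ is
$$R=\exp\big(\langle\Delta,w\rangle-\tfrac12\|\Delta\|^2\big).$$
Hence $\mathbb E[R\,F(\tau,y_{1:\tau})]=\int F\,dP$ for all bounded $F$.

We have $y_{1:\tau}-y'=w-w'$. Given the draft and $\omega$, the answers $A$ and $B$ are therefore independent, with
$$A\sim\mathcal N\big(\langle\Delta,w\rangle,\ \|\Delta\|^2+\theta\big),\qquad B\sim\mathcal N\big(0,\ 2\|\Delta\|^2+\theta\big).$$
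Their conditional expectation satisfies
$$\mathbb E[e^A\cos B\mid\text{draft},\omega]=e^{\langle\Delta,w\rangle+\|\Delta\|^2/2+\theta/2}\,e^{-\|\Delta\|^2-\theta/2}=R.$$
Without clamping, the accepted measure would be exactly $P/2$.

By (6), both $A$ and $B$ are unconditionally $7\theta$-sub-Gaussian. Clamping has an effect only if $A>\ln2$ or $|B|>\pi/2$, which has probability at most $3e^{-(\ln2)^2/(14\theta)}$. It changes the acceptance weight by at most $e^A/2$. By Cauchy–Schwarz, the expected change is at most
$$\tfrac{\sqrt3}{2}\,e^{7\theta}e^{-(\ln2)^2/(28\theta)}\le e^{-L}.$$

Finally, (2) and the martingale bound in A.1 show that $\langle d_{1:\tau}(x),w-w'\rangle$ is $4K$-sub-Gaussian. Every other probed value is conditionally a centered Gaussian with variance at most $4K$. ∎

**Proof of (c).** Let $\epsilon_j$ be the supremum of the total variation error at level $j$, with $\epsilon_{-1}=0$. A trial makes at most four recursive calls and $O(L^4)$ probes. Couple it to an ideal trial using the induction hypothesis, Lemma A.1 and (4). The coupling fails with probability at most $4\epsilon_{j-1}+CL^44^je^{-L}$. By Lemma A.3, its accepted measure $\pi$ satisfies
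$$\|\pi-P/2\|_1\le\beta_j:=8\epsilon_{j-1}+C'L^44^je^{-L}.$$
Independent repetition returns a sample from $\pi/\|\pi\|_1$, and
$$\big\|\pi/\|\pi\|_1-P\big\|_1\le\big|1-2\|\pi\|_1\big|+\|2\pi-P\|_1\le4\beta_j.$$
Thus $\epsilon_j\le2\beta_j$, and the recursion gives $\beta_j\le C''L^416^je^{-L}$. Since $16^J\le16\Gamma$, a large $C_0$ ensures $\beta_j\le1/6$ for all $j\le J$. In particular, every trial accepts with probability at least $1/3$. ∎

### A.4 Cost and Proof of Theorem 3.1

**Proof of (d).** Apart from recursive calls, a trial uses $O(L^4)$ probes and one replay. This is at most $c_j$ unit queries for a suitable $C_1$. By induction, its total cost $Y$ satisfies
$$\mathbb Ee^{\lambda Y}\le e^{\lambda c_j+4\cdot76\lambda c_j/16}=e^v,\qquad v=20\lambda c_j\le1/20.$$
Put $u=\mathbb Ee^{\lambda Y}-1\le1.03v$ and $p=\mathbb E[e^{\lambda Y};\text{accept}]\ge1/3$. Summing over the number of rejected trials gives
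$$\mathbb Ee^{\lambda Q_j}=\frac p{p-u}\le\frac1{1-3u}\le e^{3.8v}=e^{76\lambda c_j}.\qquad∎$$

**Proof of Theorem 3.1.** Call $\operatorname{Window}(J,\cdot)$ on successive continuations of $\mathcal A$, at most
$$M=\big\lceil2N^2/(\theta4^J)\big\rceil+1$$
times.

First suppose that each call samples its stopped law exactly. If $4^J>N$, no record reaches the cap. Otherwise $4^J>n$, and by (b) the dropped mass is below $1/n$, so no record of $S$ is dropped. In either case the capped and uncapped runs have the same means up to $\tau$, and hence the same stopped law. By (a) and the consumption bound $N^2$, the $M$ calls reach the horizon. Their concatenation has exactly the law of the transcript of $\mathcal A$.

By (c), the actual calls change this law by at most $CML^416^Je^{-L}$. For large $C_0$, this is at most $\eta/2$. By (d) and Markov's inequality, the number of unit queries exceeds
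$$Q=c_J(76M+400L)=O\big(N^2\min(N,n)\,L^7\big)$$
with probability at most $e^{-L}\le\eta/2$.

Abort if more than $Q$ unit queries are needed, and pad with zero queries otherwise. The result is a fixed schedule with error at most $\eta$ and budget
$$\sqrt Q/n=O\big(\mu\sqrt{n\min(\mu,1)}\,\ell^{7/2}\big).\qquad∎$$

## Appendix B. Proofs for the Separations

We return to the scale of Definition 2.1. A run with worst-case budget $\nu$ can be divided into any number $k$ of consecutive *phases*, each with $\sum_t\gamma_t^2\le\nu^2/k$. To do so, split queries that cross a boundary and pad each phase to a fixed length with zero queries.

### B.1 Pointer Chasing

**Lemma B.1.** *Let $k\ge2$ and $W\ge(4k)^{16}$, and let the tables be independent and uniform. Suppose that record $(i,f_i)$ occurs a fixed number $m_i\le m$ of times. If a run has worst-case budget $\nu$ and $h:=m^2\nu^2/k\le(\ln W)/16$, it outputs $z_k$ with probability less than $0.37$.*

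*Proof.* Divide the run into $k$ phases. At each step of phase $i$, let every group $j$ publish a separate message
$$m_jg_t(j,f_j)+\mathcal N(0,v_jI),\qquad v_i=\frac12,\qquad v_j=\frac1{2(k-1)}\quad(j\ne i).$$
The sum of the messages has the law of $y_t$, and we feed this sum to the run.

Let $\Pi_i$ consist of the messages in phases $1,\dots,i$ together with $z_1,\dots,z_{i-1}$. Put $\Pi_i^+=(\Pi_i,z_i)$, with $\Pi_0^+$ trivial. For fixed values of the messages and pointers, the likelihood factors over the tables. The tables are therefore independent given $\Pi_i$, and also given $\Pi_i^+$.

*Few entries of the next table are known.* Put $\rho=W^{-1/4}$. For $1\le i<k$, let $H_{i+1}$ be the set of $v\in[W]$ for which the law of $f_{i+1}(v)$ given $\Pi_i$ is more than $\rho$ from uniform in total variation. Put $H_1=\emptyset$, and let $H_{k+1}$ contain only the output of the run.

Condition on all tables except $f_{i+1}$, and compare with the experiment in which group $i+1$ sends pure noise. The chain rule for relative entropy gives
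$$I(f_{i+1};\Pi_i)\le I\big(f_{i+1};\Pi_i\mid(f_j)_{j\ne i+1}\big)\le(k-1)\,kh\le k^2h.$$
The entries of $f_{i+1}$ are independent, so their individual mutual informations with $\Pi_i$ sum to at most $k^2h$. Pinsker's and Markov's inequalities give
$$\Pr(|H_{i+1}|>\rho W)\le\frac{k^2h}{2\rho^3W}.\tag{7}$$
This also holds for $i=k$. Let $H'_{i+1}=H_{i+1}$ when $|H_{i+1}|\le\rho W$, and let it be empty otherwise. It is a fixed function of $\Pi_i$.

*The next pointer avoids these entries.* Condition on a value of $\Pi^+_{i-1}$ with $z_{i-1}\notin H_i$. By conditional independence, revealing $z_{i-1}$ did not change the law of $f_i$. Hence $z_i=f_i(z_{i-1})$ is within $\rho$ of uniform.

Consider the experiment in which group $i$ sends pure noise during phase $i$. There the messages of that phase are independent of $f_i$, so $z_i\in H'_{i+1}$ has probability at most $2\rho$. The likelihood ratio of the true experiment to this one has second moment at most $e^{h/v_i}=e^{2h}$, because its square is a mean-one exponential martingale times a factor of at most $e^{2h}$. By Cauchy–Schwarz, the true conditional probability of $z_i\in H'_{i+1}$ is at most $e^h\sqrt{2\rho}$.

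*Conclusion.* Success means $z_k\in H_{k+1}$, whereas $z_0\notin H_1$. So on success some $i$ has $z_{i-1}\notin H_i$ and $z_i\in H_{i+1}$. Using (7) and $\ln W\le16W^{1/16}$, the probability of this is at most
$$k\Big(e^h\sqrt{2\rho}+\frac{k^2h}{2\rho^3W}\Big)\le\sqrt2\,kW^{-1/16}+\tfrac12k^3W^{-3/16}\le\frac{\sqrt2}4+\frac1{128}<0.37.\qquad∎$$

**Proof of Theorem 4.1.** Start from $\hat z_0=1$. At step $i$, ask
$$g_i(j,f)=\mu\,\mathbf 1\{j=i\}\,\mathbf e_{f(\hat z_{i-1})}\in\mathbb R^W,$$
where $\mathbf e_v$ is a standard basis vector. Let $\hat z_i$ index the largest coordinate of the answer. Each record contributes to one step, so the individual budget is $\mu$.

A given wrong coordinate beats the right one with probability at most $e^{-(m\mu)^2/4}$. The total failure probability is at most
$$kWe^{-(m\mu)^2/4}\le2ke^{-(m\mu)^2/8}\le2k(4k)^{-16}<0.01.$$

For the second part, $W\ge(4k)^{16}$, and $\nu^2\le k\mu^2/128$ gives $h\le(m\mu)^2/128\le(\ln W)/16$. Apply Lemma B.1. ∎

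**Proof of Corollary 4.2.** With $Ck\ln k$ samples, a Chernoff bound shows that every group has at least $2\sqrt{\ln(100kW)}$ records with probability at least $0.99$. The run above, with $\mu=1$, then fails with probability at most $0.01$.

With at most $k^{3/2}/2$ samples, every group has at most $\sqrt k$ records with probability $1-o(1)$. The group sizes are independent of the tables. Conditioning on them and applying Lemma B.1 with $h\le1$ bounds the success probability by $0.37+o(1)$. ∎

### B.2 Hidden Layers

The *hidden layers problem* (Braverman, 2013) is played on a complete rooted tree. Alice holds an even layer and one marked child for each vertex of that layer. Bob holds the same for an odd layer. They must output a common leaf whose path from the root follows the marked edges in both layers. We use the following result.

**Theorem B.2 (Ganor et al., 2016).** *For all large $k$, there is a finite tree of arity $2^{O(k)}$ on which every public-coin protocol that solves the hidden layers problem with probability at least $1/2$ on all inputs exchanges $2^{\Omega(k)}$ bits.*

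**Proof of Theorem 4.3.** Let the dataset contain $m=\lfloor n/2\rfloor$ copies of each player's input.

The individual run walks down the tree. At each vertex, a record contributes $\mu$ times the basis vector of its marked child if the vertex lies in its layer, and zero otherwise. The run moves to the child with the largest answer. Its individual budget is $\mu$. Only two layers can cause an error, so it fails with probability at most $2^{O(k)}e^{-(m\mu)^2/4}$. This is below $0.01$ for some $k=\Theta((n\mu)^2)$.

Now suppose that a run with worst-case budget $\nu$ succeeds with probability $2/3$. Put $G=2+(m\nu)^2$ and divide the run into $M=\lceil C_2G\ln G\rceil$ phases, for a large constant $C_2$. Each phase has $\sum_tm^2\gamma_t^2\le h:=1/(C_2\ln G)$. Split every answer into two messages, one for each player, with noise variance $1/2$ each.

The players sample each phase by rejection. Public coins propose pure-noise messages for the whole phase. The true density relative to this proposal factors as $R_AR_B$, and each player can compute his or her own factor $R$. Each sends one bit, accepting with probability $\min(1,R/2)$. They keep the first proposal that both accept.

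Under the true law, $\ln R$ is at most $h$ plus a $2h$-sub-Gaussian variable. Hence
$$\Pr(R>2)\le e^{-(\ln2-h)^2/(4h)}\le G^{-C_2/16}.$$
Four times the accepted measure is dominated by the true law, and equals it where both factors are at most $2$. Each phase is therefore sampled with total variation error at most $2G^{-C_2/16}$. For large $C_2$, the total error is at most $1/20$ and each proposal is accepted with probability at least $1/5$.

The expected communication is at most $10M$ bits. Stopping after $200M$ bits loses at most another $1/20$ in probability. Both players know the sampled transcript, so they output a common correct leaf with probability greater than $1/2$. Theorem B.2 gives $G\ln G\ge2^{\Omega(k)}$, and hence $n\nu\ge2^{c(n\mu)^2}$. ∎
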